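# On the Complexity of Computing Equilibria for Exchange Economies with a Strongly Convex Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under weak gross substitutability, tâtonnement never increases the Euclidean distance to an equilibrium. Codenotti, Pemmaraju and Varadarajan turned this fact into a polynomial-time algorithm. We ask what happens when the squared distance is replaced by an arbitrary well-conditioned, strongly convex Lyapunov function that the algorithm does not know. The market has $n$ goods and a Lipschitz excess demand given by an oracle. The Lipschitz constant and the inverse accuracy may be as large as $2^{\mathrm{poly}(n)}$.

If the Hessian of the Lyapunov function has a polynomially bounded Lipschitz constant, we compute an approximate equilibrium in deterministic time $n^{O(\log n)}$, however slowly tâtonnement converges. This is optimal up to the constant in the exponent: randomized algorithms need $n^{\Omega(\log n)}$ demand queries. Without the condition on the Hessian they need $2^{\Omega(n)}$ queries, even if the Hessian is exponentially close to that of the squared distance.

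The method also minimizes Lipschitz geodesically convex functions of a positive definite matrix, given a subgradient oracle. Its running time is quasi-polynomial in the dimension, the distance to a minimizer, and the logarithms of the Lipschitz constant and the inverse accuracy.

## 1 Introduction

We begin with the model. An exchange market has $n=d+1$ goods and finitely many traders. Each trader sells an endowment at the announced prices $\pi$ and buys a best affordable bundle. We observe only the *excess demand* $Z(\pi)$, total demand minus total supply, which we take to be single-valued and continuous at positive prices. It satisfies homogeneity, $Z(\lambda\pi)=Z(\pi)$ for $\lambda>0$, and Walras' law, $\pi\cdot Z(\pi)=0$.

Prices $\pi$ are an *equilibrium* if $Z_j(\pi)\le 0$ for all $j$, and an *$\varepsilon$-equilibrium* if $Z_j(\pi)\le\varepsilon$ for all $j$. When there is at least one unit of each good, an $\varepsilon$-equilibrium is a strong $(1+\varepsilon)$-approximate equilibrium in the sense of [10].

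Fix $\pi_n=1$, write $x\in\mathbf R^d$ for the other prices, and let $V(x)=(Z_1(\pi),\dots,Z_d(\pi))$. *Tâtonnement* is the process $\dot x=V(x)$. A *Lyapunov function* is a function $\Phi$ that does not increase along this process:

$$\nabla\Phi(x)\cdot V(x)\le 0. \tag{1}$$

A market satisfies *weak gross substitutability* (weak GS) if raising some prices never lowers the demand for the other goods. The basic stability result for such markets is due to Arrow, Block and Hurwicz [4, 5].

**Lemma 1** *If a market satisfies weak GS and has a positive equilibrium $\hat\pi$, then $\hat\pi\cdot Z(\pi)\ge0$ for all positive $\pi$.*

By Walras' law, this says that $\|x-\hat x\|^2$ is a Lyapunov function, where $\hat x$ is the normalized equilibrium. It gives no rate of convergence. Codenotti, Pemmaraju and Varadarajan [10] nevertheless obtained from it an algorithm that is polynomial in $\log(1/\varepsilon)$. They read the inequality as a hyperplane separating $\pi$ from $\hat\pi$ and applied the ellipsoid method.

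That reading needs the gradient of the Lyapunov function to be parallel to $x-\hat x$. We ask whether stability itself makes the problem tractable, or whether the exact form of the Lyapunov function matters.

**Previous Results.** For weak GS markets, a discrete tâtonnement runs in time polynomial in $1/\varepsilon$ [9], and an ascending-price algorithm runs in time polynomial in $\log(1/\varepsilon)$ [6]. Anagnostides, Farina, Sandholm and Zhang [3] solve in polynomial time all Lipschitz variational inequalities satisfying the Minty condition, which is the abstract form of Lemma 1. General markets require exponentially many demand queries [20], and even CES markets can be PPAD-hard [8].

Polynomial-time algorithms were recently found for maps that are nonexpansive in a fixed $\ell_p$ norm [12, 14, 15], and for contractions in an unknown ellipsoidal norm [2]. There the geometry is either known or described by polynomially many parameters. Our Lyapunov function is an unknown member of an infinite-dimensional class, and we assume nothing about the distance between two trajectories.

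Non-quadratic Lyapunov functions also arise in geodesically convex optimization. For general objectives, subgradient methods take time polynomial in $1/\varepsilon$ [22]. Rusciano's cutting method [21] uses few queries but is not known to be efficient. Time polynomial in $\log(1/\varepsilon)$ is known for special objectives [1, 17] and for spaces of constant curvature [11]. Criscitiello, Martínez-Rubio and Boumal [11] pose the general case as an open problem.

### Our Results

Let $\Phi$ be strongly convex, with a condition parameter $\kappa$ defined in Section 2. Let $2^B$ bound $1/\varepsilon$ and the size and Lipschitz constant of $V$. The algorithm can query $V$, and has no access to $\Phi$. We prove the following bounds. The lower bounds hold for randomized algorithms, with $\kappa=3$ and $B=O(d^3)$.

| Hessian of $\Phi$ | Time (Theorem 8) | Queries needed (Theorem 13) |
|---|---|---|
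| constant | $\kappa^4(dB)^{O(1)}$ | |
| $\kappa$-Lipschitz | $\kappa^4(dB)^{O(\log B)}$ | $d^{(1-o(1))\log_2 d}$ |
| only bounded | | $2^{\lfloor d/2\rfloor}-1$ |

The first row is in essence known [2, 3, 10]. The second is our main result. When $\kappa$ and $B$ are polynomial in $d$ (with $\kappa\ge3$ and $B$ at least a constant times $d^3$), it determines the query complexity as $d^{\Theta(\log d)}$. Bounding any fixed number of further derivatives does not change this answer.

The hard markets have a unique equilibrium in the price region, and after a hidden change of coordinates their tâtonnement is gradient descent on a convex function. The lower bounds concern the oracle model and exponentially small $\varepsilon$.

Theorem 9 applies the method to geodesically convex functions on the positive definite cone. To our knowledge it is the first algorithm for general Lipschitz objectives there that is quasi-polynomial in both the dimension and $\log(1/\varepsilon)$. It does not achieve the polynomial bound asked for in [11].

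The algorithm rests on one observation. Two demand queries give a direction in which $\Phi$ has slope at least $\delta$, where $\delta$ is exponentially small. On a ball of radius about $\sqrt\delta$, the gradient of $\Phi$ is affine up to an error of $\delta/2$. We run the ellipsoid method over the coefficients of this affine map and extract a direction with slope about $\sqrt\delta$. After $O(\log\log(1/\delta))$ levels of recursion, the slope is inverse polynomial.

Section 2 states the assumptions. Section 3 proves the amplification step, and Section 4 derives the algorithms. Section 5 proves the lower bounds.

## 2 Preliminaries

Unmarked norms are Euclidean or operator norms. Write $\mathcal B(z,r)$ for a closed ball, and $A\preceq A'$ if $A'-A$ is positive semidefinite. Let $\kappa\ge1$ be an integer.

**Definition 2** A function $\Phi$ is *$\kappa$-regular at $z$* if it is $C^2$ on $\mathcal B(z,1/\kappa)$ and satisfies there
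$$I\preceq\nabla^2\Phi\preceq\kappa I,\qquad \|\nabla\Phi\|\le\kappa .$$
It is *$\kappa$-smooth at $z$* if, in addition, $\nabla^2\Phi$ is $\kappa$-Lipschitz on that ball.

Our algorithms apply to any vector field $V$ on an open set $\Omega\subseteq\mathbf R^d$, and hence to other price adjustment rules as well. They are given a starting point $x_0\in\Omega$, a rational accuracy $\varepsilon\le1$, and the integers $\kappa$ and $B\ge2$.

**Assumption 1:** Some $\Phi:\Omega\to\mathbf R_+$ satisfies (1) and $\Phi(x_0)\le\kappa$. For every $z$ in
$$S=\{x\in\Omega:\Phi(x)\le\Phi(x_0)\},$$
we have $\mathcal B(z,1/\kappa)\subseteq\Omega$ and $\Phi$ is $\kappa$-regular at $z$.

Equality is allowed in (1), so the process need not converge. We make no assumption on how fast $\Phi$ decreases.

**Assumption 2:** On $\Omega$, the field $V$ is bounded by $2^B$ and is $2^B$-Lipschitz. We have $d,\kappa,1/\varepsilon\le2^B$, and the coordinates of $x_0$ have $O(B)$ bits. An oracle evaluates $V$ at a rational point to any accuracy $e>0$, in time polynomial in $d$, $B$, the size of the point and $\log(1/e)$.

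This corresponds to the derivative bound and demand oracle of [10]. Decreasing $\varepsilon$ if necessary, we may take it to be a power of two.

**Definition 3** A *direction oracle* answers a rational point $x$ with a rational vector $a$ such that $\|a\|\le1$. The answer has *margin* $\delta$ if $\nabla\Phi(x)\cdot a\ge\delta$.

Such an answer does not separate $x$ from the equilibrium. It is only a linear inequality on the unknown vector $\nabla\Phi(x)$.

A positive margin can be obtained by querying one tâtonnement step ahead. This is the extragradient device used in [10, Lemma 8] and in [3].

**Lemma 4** *Let Assumptions 1 and 2 hold, and let $x$ be a rational point within $1/(2\kappa)$ of a point of $S$. With two oracle calls we can either certify that $\|V(x)\|\le\varepsilon$ or compute an answer at $x$ with margin $2^{-5B-8}$.*

**Proof:** Put $\Lambda=2^B$, $t=1/(8\kappa\Lambda)$ and $e=t\varepsilon^2/(16\kappa)$. Compute $v$ within $e$ of $V(x)$. If $\|v\|<\varepsilon/2$, then $\|V(x)\|\le\varepsilon$.

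Otherwise let $y=x+tv$, compute $w$ within $e$ of $V(y)$, and answer $a=-w/(2\Lambda)$. Since $\|y-x\|\le1/(4\kappa)$, we have $\nabla\Phi(x)=\nabla\Phi(y)-tHv$ for an averaged Hessian $H$ with $I\preceq H\preceq\kappa I$. Also,
$$\kappa\|V(y)-v\|\le\kappa(\Lambda t\|v\|+e)\le\|v\|/2 .$$
Using (1) at $y$, we get
$$-\nabla\Phi(x)\cdot V(y)\ \ge\ t\,Hv\cdot V(y)\ \ge\ t\|v\|^2/2\ \ge\ t\varepsilon^2/8 .$$
Hence
$$\nabla\Phi(x)\cdot a\ \ge\ \frac{t\varepsilon^2/8-\kappa e}{2\Lambda}=\frac{\varepsilon^2}{256\kappa\Lambda^2}\ \ge\ 2^{-5B-8}.\qquad\square$$

We use the central-cut ellipsoid method in the following standard form [16, Theorem 3.2.1 and its proof].

**Lemma 5** *Given $N$ and rationals $0<\zeta<1<\varrho$, the ellipsoid method proposes points $p_1,p_2,\ldots\in\mathbf Q^N$, and receives a nonzero rational linear functional $L_i$ after each $p_i$. When it stops, the set*
$$\{p:\|p\|\le\varrho,\ L_i(p)\ge L_i(p_i)\text{ for all }i\}$$
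*contains no ball of radius $\zeta$. The number and bit size of the $p_i$ are polynomial in $N$ and $\log(\varrho/\zeta)$. The running time is polynomial in these quantities and the sizes of the $L_i$.*

## 3 Amplifying the Margin

This section turns a direction oracle with a tiny margin into one with a large margin. Each answer near $z$ gives a linear inequality on the pair $(\nabla^2\Phi(z),\nabla\Phi(z))$. We collect enough inequalities to exclude every pair $(H,g)$ with small $g$, and then combine them by linear programming duality.

Extracting a certificate from an unsuccessful ellipsoid run goes back to Papadimitriou and Roughgarden [19]. An unknown quadratic form is treated as a variable in [2].

**Lemma 6** *Let $0<r,\delta\le1$ and $z$ be rational. There is a procedure $\mathtt{AMP}(z,r,\delta)$ that queries a direction oracle in $\mathcal B(z,r)$ and returns a vector of norm at most 1, with the following properties.*

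*(a) The number of queries, the bit sizes of their displacements from $z$, and the bit size of the output are polynomial in $d$ and $\log(\kappa/(r\delta))$. The running time is polynomial in these quantities and the sizes of the input and the answers.*

*(b) Suppose that $I\preceq\nabla^2\Phi(z)\preceq\kappa I$ and $\|\nabla\Phi(z)\|\le\kappa$, and that $\nabla^2\Phi$ is $M$-Lipschitz on $\mathcal B(z,r)$ with $Mr^2\le\delta$. If every answer has margin $\delta$, then the output has margin $r/(8d)$ at $z$.*

**Proof:** Put $\theta=r/(4d)$. Consider pairs $(H,g)$ with $H$ symmetric and $g\in\mathbf R^d$, using $g$ and the upper triangle of $H$ as coordinates. Run the method of Lemma 5 with $\varrho=4d\kappa$ and $\zeta=\min\{\theta,\delta/6\}$. Answer a proposal $(\hat H,\hat g)$ by the first applicable rule.

1. If $\hat H\not\succeq I/2$, find a rational $v$ with $v^T\hat Hv<\|v\|^2/2$ by symmetric Gaussian elimination. Give the functional $v^THv$, and record the inequality $v^THv\ge\|v\|^2$.

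2. If $|\hat g_j|>2\theta$ for some $j$, give the functional $-\mathrm{sign}(\hat g_j)\,g_j$.

3. Otherwise let $y=z-\hat H^{-1}\hat g$, so that $\|y-z\|\le4\theta\sqrt d\le r$. Query the oracle at $y$, obtaining $a$. If $a=0$, stop and return 0. Otherwise give the functional
$$L(H,g)=a\cdot\big(g+H(y-z)\big),$$
which vanishes at the proposal, and record the inequality $L(H,g)\ge\delta/2$.

Let $Q$ be the polyhedron defined by the recorded inequalities and the bounds $|H_{ij}|\le\kappa$.

We claim that $\|g\|_\infty>\theta$ throughout $Q$. Suppose instead that $(H,g)\in Q$ has $\|g\|_\infty\le\theta$, and let $(H',g')$ be any pair within distance $\zeta$ of it. This pair has norm at most $\varrho$, and $\|H'-H\|\le2\zeta$. For functionals of the three kinds we have, respectively,
$$v^TH'v\ge(1-2\zeta)\|v\|^2\ge\|v\|^2/2,\qquad |g'_j|\le2\theta,\qquad L(H',g')\ge\delta/2-3\zeta\ge0 .$$
So every functional is at least as large at $(H',g')$ as at its proposal. This contradicts Lemma 5 and proves the claim.

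If $Q$ is empty, return 0. Otherwise solve the linear program
$$\min\{u:\ (H,g)\in Q,\ -u\le g_j\le u\text{ for all }j\}.$$
Its value exceeds $\theta$. Optimal dual multipliers for the last $2d$ constraints give a vector $\bar a$ with $\|\bar a\|_1\le1$ and $\bar a\cdot g>\theta$ on all of $Q$. Round each coordinate of $\bar a$ toward zero on a dyadic grid, with error at most $\theta/(2d\kappa)$, and return the result. Part (a) follows from Lemma 5.

For (b), let $H^*=\nabla^2\Phi(z)$ and $g^*=\nabla\Phi(z)$. For $y\in\mathcal B(z,r)$, Taylor's theorem gives
$$\|\nabla\Phi(y)-g^*-H^*(y-z)\|\le Mr^2/2\le\delta/2 .$$
Hence $(H^*,g^*)$ satisfies every recorded inequality and lies in $Q$. It follows that $\bar a\cdot g^*>\theta$. Rounding loses at most $\theta/2$, which leaves margin $r/(8d)$. □

The output of $\mathtt{AMP}$ is again an answer of a direction oracle, so the procedure can be applied to itself.

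**Lemma 7** *Let $0<\delta\le1/4$ and $\delta_0=1/(128\kappa d^2)$. There is a procedure that queries a direction oracle in $\mathcal B(z,1/(8\kappa))$ and returns a vector of norm at most 1. Its running time is*
$$\big(d\log(\kappa/\delta)\big)^{O(\log\log(1/\delta))}$$
*times a polynomial in the sizes of $z$ and the answers. If $\Phi$ is $\kappa$-smooth at $z$ and every answer has margin $\delta$, then the output has margin $\delta_0$ at $z$.*

*If the Hessian is known to be constant, the exponent can be replaced by $O(1)$.*

**Proof:** Put
$$K=64\kappa d^2,\qquad \delta_j=2^{-2^j}/K,\qquad r_j=8d\delta_j,\qquad J=\lceil\log_2\log_2(1/\delta)\rceil .$$
Then $\kappa r_j^2=K\delta_j^2=\delta_{j+1}$, and $\delta^2/K\le\delta_J\le\delta$.

Let $\mathcal O_J$ be the given oracle. For $j<J$, let $\mathcal O_j$ answer a point $x$ by running $\mathtt{AMP}(x,r_j,\delta_{j+1})$ with the oracle $\mathcal O_{j+1}$. Return $\mathcal O_0(z)$.

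Since $\sum_jr_j\le16d\delta_0\le1/(8\kappa)$, every ball used lies in $\mathcal B(z,1/(8\kappa))$. Lemma 6(b) applies with $M=\kappa$. By downward induction on $j$, every answer of $\mathcal O_j$ has margin $\delta_j$.

The recursion has depth $J$, and its branching is polynomial in $d$ and $\log(\kappa/\delta)$. Each query point is $z$ plus at most $J$ displacements of polynomial size. This gives the running time.

If the Hessian is constant, then $M=0$ and the single call $\mathtt{AMP}(z,r_0,\delta)$ suffices. □

## 4 Algorithms Based on Amplification

With an inverse polynomial margin, fixed-length descent steps make steady progress. We never need to evaluate $\Phi$.

**Equilibrium Algorithm**

*Input:* $x_0,\varepsilon,\kappa,B$ and the oracle for $V$.

*Output:* A point $x$ with $\|V(x)\|\le\varepsilon$.

1. Set $z:=x_0$.
2. Run the procedure of Lemma 7 at $z$ with $\delta=2^{-5B-8}$, answering its queries by Lemma 4. If Lemma 4 certifies a point $x$, return $x$.
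3. Otherwise let $a$ be the output. Set $z:=z-(\delta_0/\kappa)a$ and go to step 2.

**Theorem 8** *Let Assumptions 1 and 2 hold, and suppose that $\Phi$ is $\kappa$-smooth at every point of $S$. Then a point $x$ with $\|V(x)\|\le\varepsilon$ can be computed deterministically in time $\kappa^4(dB)^{O(\log B)}$. If $\Phi$ is known to be quadratic, time $\kappa^4(dB)^{O(1)}$ suffices. When $V$ is the tâtonnement field of a market, the same bounds hold for computing an $\varepsilon$-equilibrium.*

**Proof:** Suppose that $z\in S$ and that step 2 does not return. By Lemmas 4 and 7, $\nabla\Phi(z)\cdot a\ge\delta_0$. Therefore
$$\Phi\big(z-(\delta_0/\kappa)a\big)\le\Phi(z)-\frac{\delta_0^2}{\kappa}+\frac\kappa2\cdot\frac{\delta_0^2}{\kappa^2}=\Phi(z)-\frac{\delta_0^2}{2\kappa}.$$
So the new point lies in $S$ as well. Since $0\le\Phi\le\kappa$ on $S$, step 3 is executed at most $2\kappa^2/\delta_0^2=O(\kappa^4d^4)$ times. All steps lie on a common rational grid, so the iterates have polynomial size. The time bounds follow from Lemma 7.

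For a market, Walras' law gives $Z_n=-x\cdot V(x)$. The output lies within $2\kappa/\delta_0+1$ of $x_0$, whatever accuracy is requested, so $\|x\|\le2^{O(B)}$. Running the algorithm with accuracy $\varepsilon2^{-O(B)}$ therefore gives an $\varepsilon$-equilibrium. □

### Consequences for markets

The weak GS markets of [10, Theorem 12] belong to the quadratic case. There an equilibrium $\hat\pi$ lies in the box $[2^{-L},1]^n$, and $Z$ is Lipschitz near the box. Let $p(\pi)$ be the point of the box nearest to $\pi$, put $\rho(\pi)=\|\pi-p(\pi)\|$, and use the field
$$\tilde V(\pi)=\max\{0,\,1-2^{L+1}\rho(\pi)\}\,Z(\pi)+p(\pi)-\pi .$$
Lemma 1 gives $(\pi-\hat\pi)\cdot\tilde V(\pi)\le-\rho(\pi)^2$. So Assumption 1 holds with $\Phi=\|\pi-\hat\pi\|^2$ and $\kappa=O(n)$. The same inequality shows that a sufficiently small $\tilde V$ forces $\rho$, and then $Z$, to be small.

For a non-quadratic example, let $V_0$ be the tâtonnement field of a market satisfying the inequality of Lemma 1. Suppose that posted prices $x$ reach the traders as $\nabla\Psi(x)$, for an unknown strongly convex $\Psi$. Unknown increasing markups on the individual goods have this form. The observed field is $V(x)=V_0(\nabla\Psi(x))$. If $\nabla\Psi(\hat x)$ is the equilibrium, then
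$$\Phi(x)=\Psi(x)-\Psi(\hat x)-\nabla\Psi(\hat x)\cdot(x-\hat x)$$
satisfies (1) and has the same Hessian as $\Psi$. Whenever the quantitative bounds of Theorem 8 hold, the algorithm finds an approximate zero of $V$ without knowing $\Psi$.

### Consequences for geodesically convex optimization

We use standard facts about the cone of positive definite $n\times n$ matrices [7, Chapter 6]. With the distance
$$\mathrm{dist}(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F,$$
it is a Riemannian manifold of nonpositive curvature. The chart $E_P(X)=P^{1/2}e^XP^{1/2}$, defined on symmetric matrices with the Frobenius norm, maps lines through 0 isometrically to geodesics. Its differential does not shrink tangent vectors. Along unit-speed geodesics, $\mathrm{dist}(\cdot,Q)^2$ has second derivative at least 2.

A function is *geodesically convex* if it is convex along geodesics. A *subgradient* of $f$ at $Y$ is a tangent vector $s$ with $f(Q)\ge f(Y)+\langle s,\mathrm{Log}_YQ\rangle$ for all $Q$ in the domain. Here $\mathrm{Log}_YQ$ is the initial velocity of the geodesic that goes from $Y$ to $Q$ in unit time.

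**Theorem 9** *Let $R\ge1$. Let $f$ be geodesically convex on the ball of radius $2R+2$ about $I$, with subgradients of norm at most $2^B$. Suppose that values and subgradients can be computed to any accuracy in polynomial time. Put $N=n+R+B+\log(1/\varepsilon)$. In deterministic time $N^{O(\log N)}$ we can compute $P$ with*
$$f(P)\le\min\{f(Q):\mathrm{dist}(Q,I)\le R\}+\varepsilon .$$

**Proof:** Let $P^*$ attain the minimum. For $P$ with $\mathrm{dist}(P,P^*)\le R$, define
$$\Phi(X)=\mathrm{dist}(E_P(X),P^*)^2=\mathrm{tr}\log^2(e^{-X}Q),\qquad Q=P^{-1/2}P^*P^{-1/2}.$$

We first show that $\Phi$ is $\kappa$-smooth at 0 for some $\kappa=O(nR^2)$. Let $X$ be complex with $\|X\|_F\le1/4$, so that $\|e^{-X}-I\|<0.3$. Every eigenvalue $\lambda$ of $e^{-X}Q$ equals $(u^*e^{-X}u)/(u^*Q^{-1}u)$ for some unit vector $u$. The denominator lies in $[e^{-R},e^R]$. Hence $\lambda$ has positive real part and $|\log\lambda|\le R+1$.

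So $\Phi$ is holomorphic on this ball and bounded by $n(R+1)^2$. By Cauchy's estimates, its first three derivatives are $O(nR^2)$ for $\|X\|_F\le1/8$. Take $\kappa\ge8$ to bound them. Since $\nabla^2\Phi(0)\succeq2I$, we also have $\nabla^2\Phi\succeq I$ on $\mathcal B(0,1/\kappa)$.

Next we construct a direction oracle. At $X$, take a subgradient $s$ at $Y=E_P(X)$ and express it in the chart. The resulting vector $a$ has norm at most $2^B$, and
$$\nabla\Phi(X)\cdot a=-2\langle s,\mathrm{Log}_YP^*\rangle\ge2\big(f(Y)-f(P^*)\big).$$
Answer with a sufficiently accurate rational approximation to $a/2^{B+1}$. If $f(Y)>f(P^*)+\varepsilon/2$, this answer has margin $\varepsilon/2^{B+2}$.

Start at $P=I$. Repeatedly apply Lemma 7 at $X=0$, in dimension $n(n+1)/2$, to obtain a vector $\bar a$. Replace $P$ by a rational approximation to $E_P(-(\delta_0/\kappa)\bar a)$. As in Theorem 8, each round decreases $\mathrm{dist}(P,P^*)^2$ by at least $\delta_0^2/(4\kappa)$ after rounding, unless some queried $Y$ has $f(Y)\le f(P^*)+\varepsilon/2$.

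Such a $Y$ is therefore queried within $4\kappa R^2/\delta_0^2+1$ rounds, and until then $\mathrm{dist}(P,I)\le2R$. Stop after that many rounds, or earlier if a test of accuracy $1/4$ shows that $\mathrm{dist}(P,I)>2R$. Return the queried point of least value, with values computed to accuracy $\varepsilon/4$.

All positive definite matrices involved have eigenvalues between $e^{-O(R)}$ and $e^{O(R)}$. So the chart and the inverse of its differential can be evaluated to the required $\mathrm{poly}(N)$ bits in polynomial time. Lemma 7 gives the total running time. □

## 5 Lower Bounds on the Number of Demand Queries

We now show that nested recursion cannot be avoided. The goods are divided into levels. The right price for each good depends, in a random and very weak way, on all prices at lower levels. Information about a good is masked until the goods before it, including all those at higher levels, are priced almost correctly. So each correction at one level forces the higher levels to be solved again.

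Masking by a maximum of linear functions is a classical device [18]. The weak random dependence between levels makes its cost multiplicative.

**The construction.** Fix an integer $s\ge2$, the number of derivatives to be controlled. Let $d$ be large; implied constants may depend on $s$. The price region is $\Delta=[1/2,3/2]^d$, and the starting prices are $(1,\dots,1)$. In this section we translate coordinates so that $x_0=0$ and $\Delta=[-1/2,1/2]^d$.

Let $k=\lfloor d/2\rfloor$ if $s=2$, and $k=\lfloor\log_{s-1}d\rfloor$ if $s\ge3$. Put $m=\lfloor d/k\rfloor$, and note that $m^k\le2^{d/2}$. Split the coordinates $1,\dots,d$ into consecutive blocks of size at least $m$. These are the levels $k,k-1,\dots,1$, in that order. Write $x^{<\ell}$ for the part of $x$ in levels $1,\dots,\ell-1$.

Put $\sigma=2^{-d}$ and $r_0=1$. For $\ell=1,\dots,k$, define
$$h_\ell=\sigma r_{\ell-1},\qquad A_\ell=\sigma h_\ell^{\,s-1},\qquad \gamma_\ell=\sigma^2A_\ell,\qquad r_\ell=\sigma\gamma_\ell .$$
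Let $\eta=r_k$. Since $r_\ell=\sigma^{s+3}r_{\ell-1}^{s-1}$, we have $\log(1/\eta)=O(d^2)$.

Fix two $C^\infty$ functions $\psi,\chi:\mathbf R\to[0,1]$. The first vanishes outside $(-1,1)$ and satisfies $\sum_{c\in\mathbf Z}\psi(t-c)=1$. The second equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For a coordinate $q$ in level $\ell$, define
$$b_q(x)=A_\ell\,\chi(x_q/h_\ell)\sum_c\xi_{q,c}\prod_j\psi(x_j/h_\ell-c_j),\qquad \varphi_q(x)=x_q-b_q(x).$$
Here $j$ ranges over the coordinates of $x^{<\ell}$, and $c$ ranges over integer vectors indexed by them. The $\xi_{q,c}$ are independent and uniform on $[-1,1]$. For $\ell=1$ the sum has a single term.

For the mask, put $\tau=\eta/2$ and $\lambda_q=(\eta/4)^{q-1}$. Let $w(z)$ be the Euclidean projection of $z/\tau$ onto
$$C=\Big\{w:\sum_q|w_q|/\lambda_q\le1\Big\}.$$
This is the gradient of the convex function $\max_{w\in C}\,(w\cdot z-\tau\|w\|^2/2)$. Explicitly,
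$$w_q(z)=\mathrm{sign}(z_q)\max\{0,\,|z_q|-\nu/\lambda_q\}/\tau, \tag{2}$$
where $\nu\ge0$ is the least value for which this vector lies in $C$.

Finally, set
$$V(x)=-D\varphi(x)^{-1}w(\varphi(x)),\qquad \Phi(x)=\|\varphi(x)\|^2,\qquad \varepsilon=\lambda_d/(7d^2).$$
Walras' law and homogeneity extend $V$ to an excess demand $Z$. By Debreu's theorem [13], any continuous function with these two properties is, on a given compact set of positive prices, the excess demand of $n$ traders with continuous, monotone, strictly convex preferences. We apply this on $\Delta$.

**Lemma 10** *For every choice of the $\xi_{q,c}$, the following hold.*

*(a) The matrix $\nabla^2\Phi-2I$ and the derivatives of $\Phi$ of orders $3,\dots,s$ have norm at most $2^{-d/2}$.*

*(b) Assumptions 1 and 2 hold on the interior of $\Delta$, with $\kappa=3$ and $B=O(d^3)$, when $V$ is given by an oracle.*

*(c) There is exactly one equilibrium in $\Delta$. Every $\varepsilon$-equilibrium $x\in\Delta$ has $|\varphi_q(x)|<\eta$ for all $q$.*

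**Proof:** For each fixed $i$, the sum $\sum_c|\psi^{(i)}(t-c)|$ is bounded, and it equals 1 for $i=0$. So the partial derivatives of $b_q$ of order $i\le s$ are $O(A_\ell h_\ell^{-i})$. Moreover, $b_q$ vanishes unless $|x_q|\le2h_\ell$. Hence the partial derivatives of order $i\le s$ of
$$\varphi_q^2-x_q^2=b_q^2-2x_qb_q$$
are $O(A_\ell h_\ell^{1-i})=O(\sigma)$. Summing over $q$ and passing to operator norms costs a polynomial in $d$. This proves (a).

The same estimates give $\|D\varphi-I\|=O(d\sigma)\le1/2$, so $\varphi$ is a diffeomorphism of $\mathbf R^d$. By (2),
$$\nabla\Phi\cdot V=-2\,\varphi\cdot w(\varphi)\le0 .$$
The set $S$ lies within $O(\sqrt d\,\sigma)$ of 0. Together with (a), this gives Assumption 1 with $\kappa=3$.

The map $w$ has norm at most 1 and is $(1/\tau)$-Lipschitz, and $D\varphi$ is $(1/\eta)$-Lipschitz. So $V$ has norm at most 2 and is $O(1/\eta)$-Lipschitz. Also $\log(1/\varepsilon)=O(d^3)$. This proves (b).

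At an $\varepsilon$-equilibrium in $\Delta$, Walras' law gives $|Z_j|\le3d\varepsilon$ for all $j$. Thus
$$\|w(\varphi(x))\|_1\le6d^2\varepsilon<\lambda_d,$$
and $w(\varphi(x))$ lies in the interior of $C$. A projection that lies in the interior equals the projected point. So $\varphi(x)=\tau w(\varphi(x))$, and $|\varphi_q(x)|\le\tau<\eta$. The same argument with $\varepsilon=0$ shows that $\varphi^{-1}(0)$ is the only equilibrium in $\Delta$. □

Say that $x$ *reaches* coordinate $q$ if $|\varphi_p(x)|<\eta$ for all $p<q$. For $q$ in level $\ell$, call $\xi_{q,c}$ *active* at $x$ if $\|x^{<\ell}/h_\ell-c\|_\infty<1$. The active variables determine $\varphi_q(x)$ and $\nabla\varphi_q(x)$.

**Lemma 11** *For $x\in\Delta$, the value $V(x)$ is determined by $x$ and the active variables of the coordinates that $x$ reaches.*

**Proof:** Let $z=\varphi(x)$, and let $q$ be the last coordinate reached. If $q=d$ there is nothing to prove. Otherwise $|z_q|\ge\eta$.

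Any $\nu$ that makes $|w_q|\le\lambda_q$ in (2) satisfies $\nu\ge\lambda_q(\eta-\tau)=\lambda_q\eta/2$. For such $\nu$ and every $p>q$, we have $\nu/\lambda_p\ge2\ge|z_p|$, and hence $w_p=0$. So $w(z)$ is determined by $z_1,\dots,z_q$ and is supported on the first $q$ coordinates.

The matrix $D\varphi$ is upper triangular. Therefore $D\varphi^{-1}w$ depends only on $w$ and the leading $q\times q$ block of $D\varphi$. □

Consider a sequence of queries in $\Delta$. For $q$ in level $\ell$, call a query $x$ *fresh for $q$* if it reaches $q$ and
$$\|x^{<\ell}-y^{<\ell}\|_\infty\ge2h_\ell$$
for every earlier query $y$ that reaches $q$. Call the sequence *typical* if $|\varphi_q(x)|\ge\gamma_\ell$ whenever $x$ is fresh for a coordinate $q$ in level $\ell$.

**Lemma 12** *A typical sequence of fewer than $m^k$ queries contains no $\varepsilon$-equilibrium.*

**Proof:** Suppose that it contains one. Say that a query *clears* level $\ell$ if $|\varphi_q|<\eta$ there for all $q$ in levels $\ell,\dots,k$. Every query clears level $k+1$. We prove the following for $\ell=1,\dots,k+1$:

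> There are $m^{\ell-1}$ queries that clear level $\ell$ and whose parts $x^{<\ell}$ are pairwise at $\ell_\infty$-distance at least $r_{\ell-1}$.

The case $\ell=k+1$ contradicts the length of the sequence. The case $\ell=1$ follows from Lemma 10(c).

Assume the statement for some $\ell\le k$. Let $x$ be one of its queries, and let $q$ be a coordinate in level $\ell$. Then $x$ reaches $q$. If $x$ is not fresh for $q$, pass to an earlier query that witnesses this, and repeat. We arrive at a query $x_{[q]}$ that is fresh for $q$ and satisfies
$$\|x_{[q]}^{<\ell}-x^{<\ell}\|_\infty\le2h_\ell\,m^k\le r_{\ell-1}/4. \tag{3}$$
Since $x_{[q]}$ reaches $q$, it clears level $\ell+1$.

Let $q<q'$ both lie in level $\ell$. Typicality gives $|\varphi_q(x_{[q]})|\ge\gamma_\ell$. On the other hand, $|\varphi_q(x_{[q']})|<\eta$, because $x_{[q']}$ reaches $q'$. The function $\varphi_q$ depends only on $x^{<\ell+1}$ and is 2-Lipschitz in the $\ell_\infty$ norm. Hence
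$$\|x_{[q]}^{<\ell+1}-x_{[q']}^{<\ell+1}\|_\infty\ge(\gamma_\ell-\eta)/2\ge r_\ell .$$

By (3), queries obtained from different $x$ differ by at least $r_{\ell-1}/2\ge r_\ell$ in levels below $\ell$. We have thus found at least $m^\ell$ queries with the required properties. □

**Theorem 13** *Fix $s\ge2$ and let $d$ be large. The markets above satisfy Assumptions 1 and 2 with $\kappa=3$ and $B=O(d^3)$, and the derivative bounds of Lemma 10(a). Suppose a randomized algorithm makes at most $T$ exact demand queries in $\Delta$, and for each of these markets returns an $\varepsilon$-equilibrium in $\Delta$ with probability at least $1/2$.*

*(a) If $s=2$, then $T\ge2^{\lfloor d/2\rfloor}-1$.*

*(b) If $s\ge3$, then $T\ge d^{(1-o(1))\log_{s-1}d}$. In this case the markets satisfy the hypotheses of Theorem 8.*

**Proof:** Count the output as one more query, and suppose that $T+1<m^k$. Fix the algorithm's coins and draw the market at random.

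We expose the random variables gradually. At a query $x$, take $q=1,2,\dots$ in turn and expose the active variables of $q$. Stop after the first $q$ with $|\varphi_q(x)|\ge\eta$. By Lemma 11, the exposed variables determine the answer, and hence the next query. The unexposed variables remain independent and uniform.

Suppose this scan arrives at a coordinate $q$ in level $\ell$ for which $x$ is fresh. Then none of its active variables has been exposed. If $|x_q|>h_\ell$, we have $|\varphi_q(x)|\ge h_\ell-A_\ell\ge\gamma_\ell$.

Otherwise $\chi(x_q/h_\ell)=1$. There are at most $2^d$ active variables, and their weights sum to 1. So one of them has a coefficient of size at least $A_\ell\sigma$ in $\varphi_q(x)$. Conditioning on all the others gives
$$\Pr\big[\,|\varphi_q(x)|<\gamma_\ell\,\big]\le\gamma_\ell/(A_\ell\sigma)=\sigma .$$

By a union bound, the sequence fails to be typical with probability at most $m^kd\sigma\le d\,2^{-d/2}$. By Lemma 12, this also bounds the probability of success. Averaging over the coins gives a contradiction. Hence $T+1\ge m^k$, which yields both bounds. □

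## 6 Open Questions

The constant in the exponent of $d^{\Theta(\log d)}$ remains undetermined. Our lower bound also relies on hiding the Lyapunov function. In Theorem 9 that function is known except for the point $P^*$, so a polynomial-time algorithm is not excluded there. Finally, the hard markets come from Debreu's theorem. We do not know whether a similar bound holds for traders whose utilities come from a standard parametric family.
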